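\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fprod}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for Single-loop Algorithms for Nonconvex-concave Saddle Point Problems with Bilevel Structure}
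\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the single-loop methods of Ahmadi and Yazdandoost Hamedani for nonconvex-concave saddle point problems with a strongly convex lower-level problem. Their main theorem shows that a one-sided projection-free method finds an $\epsilon$-stationary solution in $\cO(\epsilon^{-4})$ iterations, and in $\cO(\epsilon^{-3})$ iterations if the objective is linear in the maximization variable. We derive this theorem from one comparison inequality with a $4\times4$ triangular matrix. The inequality controls both the sensitivity of the exact solutions and the error of the iterates. The assumptions and the algorithm are unchanged, and the dependence on the lower-level condition number improves. Applied to their fully projected method, the same argument lowers the complexity from $\cO(\epsilon^{-5})$ to $\cO(\epsilon^{-4})$, and from $\cO(\epsilon^{-4})$ to $\cO(\epsilon^{-2})$ under strong concavity.
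\end{abstract}

\section{Introduction}
Robust learning models often contain two inner problems: a training problem that determines the model parameters, and a maximization that selects the worst case. Together they give a saddle point (SP) problem with a bilevel structure (SPB),
\begin{equation}\label{eq:prob}
\min_{x\in\cX}\max_{y\in\cY}\ \cL(x,y)\triangleq\Phi(x,\theta^*(x),y)
\qquad\text{s.t.}\qquad \theta^*(x)=\argmin_{\theta\in\reals^m}g(x,\theta),
\end{equation}
where $\cX\subset\reals^n$ and $\cY\subset\reals^d$ are convex and compact, $\Phi$ is smooth and concave in $y$, and $g$ is smooth and strongly convex in $\theta$. Ahmadi and Yazdandoost Hamedani \cite{AH} introduced two single-loop methods for \eqref{eq:prob}: the one-sided projection-free method i-BRPD:OPF and the fully projected method i-BRPD:FP. We refer to their paper for applications and experiments. Our aim is a simple proof of their convergence guarantees.

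\subsection{Literature Review}
We first recall the related analyses for bilevel and SP problems, and then describe the existing proof for \eqref{eq:prob}.

\paragraph{Bilevel Optimization.}
Single-loop methods update the lower-level variable and an adjoint variable once per iteration \cite{LGH}; a Frank--Wolfe version appears in \cite{IBCG}. General results on such coupled sequences are given in \cite{SC,HWML}, and a small-gain analysis in \cite{LPCW}. The closest viewpoint to ours is that of the tracking inequalities of Suonper\"a and Valkonen \cite{SV} and Dizon and Valkonen \cite{DV}. There, as here, the inner and adjoint iterates are compared with exact solutions that depend only on the outer variable. In \cite{DV}, Lipschitz continuity of these solutions is an input to the tracking estimates.

\paragraph{Saddle Point (SP) Problem.}
Without a lower level, single-loop methods attain $\cO(\epsilon^{-4})$ in the nonconvex-concave setting by dual regularization, and $\cO(\epsilon^{-2})$ under strong concavity. This is known with projections \cite{AGP} and with a linear minimization oracle for $x$ \cite{BHJ}. Anytime versions of the latter results are proved in \cite{GSH}. These methods use exact gradients of $\cL$, which are not available in \eqref{eq:prob}.

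\paragraph{Saddle Point Problem with Bilevel Structure.}
Objectives that are linear or strongly concave in $y$ were studied in \cite{Gu} and \cite{Hu}, respectively. For the general concave case, the only analysis of the i-BRPD methods that we know is the original one \cite{AH}, which rests on twelve lemmas. It proves Lipschitz continuity separately for three solution maps, for $\nabla\cL$, and for the gradient of the regularized value function. It then unrolls three error recursions into one another. The adjoint iterate is compared with a target that moves with the dual iterate $y_k$, so the increments $y_{k+1}-y_k$ must be estimated as well.

\subsection{Contribution}
As in \cite{AH,BHJ}, we measure progress by the regularized value function. The difference is that we compare the whole state of the algorithm with one fixed point $u^*(x)$, through one matrix inequality (Lemma~\ref{lem:one}). Applied to another fixed point, this inequality shows that $u^*$ is Lipschitz. Applied to the iterates, it bounds all their errors. We need no estimate of the dual increments, no nested sums, and no differentiability of the value function. The results are as follows, where $\kappa_g$ is the lower-level condition number.
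\begin{itemize}
\item For i-BRPD:OPF, we prove the main theorem of \cite{AH} (Theorem 5.1 there) and its two corollaries. The complexity improves from $\cO(\kappa_g^3\epsilon^{-4}+\kappa_g^5\epsilon^{-2})$ to $\cO(\kappa_g^2\epsilon^{-4}+\kappa_g^4\epsilon^{-2})$. If $\Phi$ is linear in $y$, it improves from $\cO(\kappa_g^4\epsilon^{-3})$ to $\cO(\kappa_g^3\epsilon^{-3}+\kappa_g^4\epsilon^{-2})$.
\item For i-BRPD:FP, the same lemmas give $\cO(\epsilon^{-4})$ in place of $\cO(\epsilon^{-5})$. If $\Phi$ is strongly concave in $y$, they give $\cO(\epsilon^{-2})$ in place of $\cO(\epsilon^{-4})$.
\end{itemize}
The tools are classical. Contractions with a matrix in place of a scalar modulus go back to Perov \cite{Perov}, and comparison matrices are common in distributed optimization \cite{QL}. Lipschitz dependence of a fixed point on a parameter is the usual uniform contraction argument. The final telescoping step is the standard one for nonconvex Frank--Wolfe methods \cite{LJ}. No lemma of \cite{AH} is used.

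\section{Preliminaries}
\subsection{Assumptions and Definitions}
We work under Assumptions 2.1--2.4 of \cite{AH} and write $L$ for a common upper bound on the constants appearing there. All vector norms are Euclidean, and $\cP_\cX,\cP_\cY$ denote projections.

\begin{assumption}[Upper level]\label{as:1}
$\Phi$ is continuously differentiable, and $\Phi(x,\theta,\cdot)$ is $\bar\mu$-strongly concave for some $\bar\mu\ge0$, where $\bar\mu=0$ means concave. Each of $\nabla_x\Phi$, $\nabla_\theta\Phi$, $\nabla_y\Phi$ is $L$-Lipschitz in each of $x$, $\theta$, $y$. The Lipschitz constants of $\nabla_y\Phi$ in $\theta$ and in $y$ are denoted by $L^\Phi_{y\theta},L^\Phi_{yy}\le L$.
\end{assumption}

\begin{assumption}[Lower level]\label{as:2}
For $x\in\cX$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex with $L_g$-Lipschitz gradient, where $0<\mu_g\le L_g\le L$. The map $\nabla_\theta g$ is continuously differentiable and $L$-Lipschitz in $x$, so $\norm{\nabla^2_{\theta x}g}\le L$. Both $\nabla^2_{\theta x}g$ and $\nabla^2_{\theta\theta}g$ are $L$-Lipschitz on $\cX\times\reals^m$.
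\end{assumption}

\begin{assumption}\label{as:3}
$\cX$ and $\cY$ are convex and compact with diameters $D_\cX$ and $D_\cY$, and $\norm{\nabla_\theta\Phi(x,\theta^*(x),y)}\le L$ on $\cX\times\cY$.
\end{assumption}

\begin{definition}[\cite{AH}]
Let $\sigma,\tau>0$ be the step-sizes. The primal gap function is
\[
\cG_\cX(x,y)\triangleq
\begin{cases}
\max_{s\in\cX}\fprod{\nabla_x\cL(x,y),x-s}&\text{for i-BRPD:OPF},\\[2pt]
\frac1\tau\norm{x-\cP_\cX(x-\tau\nabla_x\cL(x,y))}&\text{for i-BRPD:FP},
\end{cases}
\]
and the dual gap function is $\cG_\cY(x,y)\triangleq\frac1\sigma\norm{y-\cP_\cY(y+\sigma\nabla_y\cL(x,y))}$. A point of $\cX\times\cY$ is $\epsilon$-stationary if $\cG_\cZ\triangleq\cG_\cX+\cG_\cY$ is at most $\epsilon$ there.
\end{definition}

\subsection{Problem Properties}
The implicit function theorem, applied to $\nabla_\theta g(x,\theta^*(x))=0$, shows that $\cL$ is continuously differentiable, with $\nabla_y\cL(x,y)=\nabla_y\Phi(x,\theta^*(x),y)$ and
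\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_x\cL(x,y)&=\nabla_x\Phi(x,\theta^*(x),y)-\nabla^2_{\theta x}g(x,\theta^*(x))\,v(x,y),\\
v(x,y)&\triangleq[\nabla^2_{\theta\theta}g(x,\theta^*(x))]^{-1}\nabla_\theta\Phi(x,\theta^*(x),y).
\end{aligned}
\end{equation}
The matrices in \eqref{eq:grad} do not depend on $y$. Hence, with $H\triangleq L+L^2/\mu_g$,
\begin{equation}\label{eq:H}
\norm{v(x,y)}\le L/\mu_g,\qquad \norm{\nabla_x\cL(x,y)-\nabla_x\cL(x,y')}\le H\norm{y-y'}.
\end{equation}
Fix $y_0\in\cY$ and a regularization parameter $\mu\ge0$ such that $\nu\triangleq\mu+\bar\mu>0$. In the main case $\bar\mu=0$, we simply have $\nu=\mu$. Let
\[
f(x)\triangleq\max_{y\in\cY}\cL(x,y),\qquad
f_\mu(x)\triangleq\max_{y\in\cY}\Big\{\cL(x,y)-\frac\mu2\norm{y-y_0}^2\Big\}.
\]
Let $y^*_\mu(x)$ be the unique maximizer in the second problem, and let $x^*$ minimize $f$ on $\cX$. Since $f-\frac\mu2D_\cY^2\le f_\mu\le f$, for all $x_0,x\in\cX$ we have
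\begin{equation}\label{eq:Delta}
f_\mu(x_0)-f_\mu(x)\le\Delta\triangleq f(x_0)-f(x^*)+\tfrac\mu2D_\cY^2.
\end{equation}

\section{The Methods}
Algorithm~\ref{alg} states both methods of \cite{AH}, which differ only in the choice of $s_k$. The initialization there is $w_0=\theta_0$; we allow any $w_0$.

\begin{algorithm}[ht]
\caption{i-BRPD:OPF and i-BRPD:FP \cite{AH}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0\in\cX$, $y_0\in\cY$, $\theta_0,w_0\in\reals^m$, and $\mu,\alpha,\eta,\gamma,\sigma,\tau$
\FOR{$k=0,1,\dots$}
\STATE $w_{k+1}\gets w_k-\eta\big(\nabla^2_{\theta\theta}g(x_k,\theta_k)w_k-\nabla_\theta\Phi(x_k,\theta_k,y_k)\big)$
\STATE $G^x_k\gets\nabla_x\Phi(x_k,\theta_k,y_k)-\nabla^2_{\theta x}g(x_k,\theta_k)w_{k+1}$
\STATE OPF: $s_k\in\argmin_{s\in\cX}\fprod{G^x_k,s}$;\qquad FP: $s_k\gets\cP_\cX(x_k-\tau G^x_k)$
\STATE $x_{k+1}\gets x_k+\gamma(s_k-x_k)$
\STATE $\theta_{k+1}\gets\theta_k-\alpha\nabla_\theta g(x_{k+1},\theta_k)$
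\STATE $y_{k+1}\gets\cP_\cY\big(y_k+\sigma(\nabla_y\Phi(x_k,\theta_k,y_k)-\mu(y_k-y_0))\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the rest of the paper, Assumptions \ref{as:1}--\ref{as:3} hold and
\begin{equation}\label{eq:steps}
0<\gamma\le1,\qquad 0<\alpha,\eta\le\frac2{L_g+\mu_g},\qquad 0<\sigma\le\frac2{L^\Phi_{yy}+2\mu+\bar\mu}.
\end{equation}
The factors $\beta\triangleq1-\alpha\mu_g$, $\rho\triangleq1-\eta\mu_g$ and $\rho_D\triangleq1-\sigma\nu$ then lie in $[0,1)$.

The notation $\cO(\cdot)$ records the dependence on $\epsilon$, $\nu$ and $\kappa_g\triangleq L_g/\mu_g$. As in \cite{AH}, it treats the remaining data as fixed, namely $L$, $L_g$, the diameters, $f(x_0)-f(x^*)$, $\norm{\theta_0-\theta^*(x_0)}$ and $\norm{w_0}$. It also presumes $1/\alpha,1/\eta,1/\sigma=\cO(1)$, which holds for the largest step-sizes in \eqref{eq:steps} when $\mu\le1$.

\section{Analysis of the Methods}
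In Subsection~\ref{sub:one}, we prove the comparison inequality. In Subsection~\ref{sub:track}, we apply it twice to bound the error of the iterates. In Subsection~\ref{sub:grad}, we translate this bound into gradient errors and descent.

\subsection{Analysis of One Iteration}\label{sub:one}
A \emph{state} is a tuple $u=(x,\theta,y,w)\in\cX\times\reals^m\times\cY\times\reals^m$. Both methods satisfy $u_{k+1}=T(x_{k+1},u_k)$, and our point of comparison is $u^*(x)$, where
\[
T(x',u)\triangleq\begin{pmatrix}
x'\\
\theta-\alpha\nabla_\theta g(x',\theta)\\
\cP_\cY\big(y+\sigma(\nabla_y\Phi(x,\theta,y)-\mu(y-y_0))\big)\\
w-\eta\big(\nabla^2_{\theta\theta}g(x,\theta)w-\nabla_\theta\Phi(x,\theta,y)\big)
\end{pmatrix},\qquad
u^*(x)\triangleq\begin{pmatrix}x\\ \theta^*(x)\\ y^*_\mu(x)\\ v(x,y^*_\mu(x))\end{pmatrix}.
\]
We measure distances blockwise by $|u|\triangleq(\norm x,\norm\theta,\norm y,\norm w)^\top\in\reals^4$, and read inequalities in $\reals^4$ entrywise. Define
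\[
A\triangleq\begin{pmatrix}
0&0&0&0\\
0&\beta&0&0\\
\sigma L&\sigma L^\Phi_{y\theta}&\rho_D&0\\
\eta H&\eta H&\eta L&\rho
\end{pmatrix},\qquad
b\triangleq\begin{pmatrix}1\\ \alpha L\\0\\0\end{pmatrix},\qquad
R\triangleq(I-A)^{-1}=\sum_{j\ge0}A^j.
\]
The series converges because $A$ is triangular with diagonal entries in $[0,1)$. In particular, $R$ has nonnegative entries.

\begin{lemma}\label{lem:one}
For every state $u$ and all $x',\bar x\in\cX$,
\[
|T(x',u)-u^*(\bar x)|\le A\,|u-u^*(\bar x)|+\norm{x'-\bar x}\,b.
\]
In particular, $T(\bar x,u^*(\bar x))=u^*(\bar x)$.
\end{lemma}
\begin{proof}
Write $u^*(\bar x)=(\bar x,\bar\theta,\bar y,\bar w)$ and $p=|u-u^*(\bar x)|$. The first row is an equality. For the others, we use the classical contraction property of a gradient step (Lemma~\ref{lem:gd}).

In the second row, replacing $x'$ by $\bar x$ costs at most $\alpha L\norm{x'-\bar x}$. What remains is a gradient step on $g(\bar x,\cdot)$, which is $\beta$-Lipschitz and fixes $\bar\theta$.

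In the third row, replacing $(x,\theta)$ by $(\bar x,\bar\theta)$ costs at most $\sigma(Lp_1+L^\Phi_{y\theta}p_2)$. What remains is
\begin{equation}\label{eq:S}
S_{\bar x}(y)\triangleq\cP_\cY\big(y+\sigma(\nabla_y\cL(\bar x,y)-\mu(y-y_0))\big).
\end{equation}
This is a projected ascent step on a $\nu$-strongly concave function with $(L^\Phi_{yy}+\mu)$-Lipschitz gradient. Hence it is $\rho_D$-Lipschitz and fixes the maximizer $\bar y$.

In the fourth row, $\nabla^2_{\theta\theta}g(\bar x,\bar\theta)\bar w=\nabla_\theta\Phi(\bar x,\bar\theta,\bar y)$, so the difference equals
\[
\big[I-\eta\nabla^2_{\theta\theta}g(x,\theta)\big](w-\bar w)
-\eta\big[\nabla^2_{\theta\theta}g(x,\theta)-\nabla^2_{\theta\theta}g(\bar x,\bar\theta)\big]\bar w
+\eta\big[\nabla_\theta\Phi(x,\theta,y)-\nabla_\theta\Phi(\bar x,\bar\theta,\bar y)\big].
\]
Since $\norm{\bar w}\le L/\mu_g$, its norm is at most $\rho p_4+\eta H(p_1+p_2)+\eta Lp_3$.
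\end{proof}

\subsection{Analysis of Tracking the Fixed Point}\label{sub:track}
Let $\delta_k\triangleq\norm{x_{k+1}-x_k}$ and $a\triangleq|u_0-u^*(x_0)|$. We will bound the error at iteration $k$ by the vector
\begin{equation}\label{eq:ek}
e_k\triangleq A^ka+\sum_{j=0}^k\delta_{k-j}A^jRb.
\end{equation}

\begin{lemma}\label{lem:track}
For every $k\ge0$ and every $\bar x$ on the segment $[x_k,x_{k+1}]$, we have $|u_k-u^*(\bar x)|\le e_k$. Moreover, for every $K\ge1$,
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=0}^{K-1}e_k\le\frac{Ra}K+\bar\delta\,R^2b,\qquad\text{where}\quad\bar\delta\triangleq\frac1K\sum_{k=0}^{K-1}\delta_k\le\gamma D_\cX.
\end{equation}
\end{lemma}
\begin{proof}
First, apply Lemma~\ref{lem:one} to $u=u^*(x')=T(x',u^*(x'))$. This gives $(I-A)|u^*(x')-u^*(\bar x)|\le\norm{x'-\bar x}\,b$. Multiplying by the nonnegative matrix $R$, we obtain
\begin{equation}\label{eq:lip}
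|u^*(x')-u^*(\bar x)|\le\norm{x'-\bar x}\,Rb.
\end{equation}
Hence $|u_k-u^*(\bar x)|\le|u_k-u^*(x_k)|+\delta_kRb$ for $\bar x\in[x_k,x_{k+1}]$, which is the claim when $k=0$. For $k\ge1$, apply Lemma~\ref{lem:one} to $u_k=T(x_k,u_{k-1})$. By induction,
\[
|u_k-u^*(x_k)|\le A\,|u_{k-1}-u^*(x_k)|\le Ae_{k-1},
\]
and $Ae_{k-1}+\delta_kRb=e_k$. Finally, summing \eqref{eq:ek} and using $\sum_jA^j=R$ gives \eqref{eq:avg}.
\end{proof}

\subsection{Analysis of Gradient Estimation and Descent}\label{sub:grad}
Let $C\triangleq(3+\eta L)H$, $c\triangleq(C,C,C,L)^\top$ and $E_k\triangleq c^\top e_k$.

\begin{lemma}\label{lem:grad}
For every $k\ge0$, the following hold.\\[2pt]
\textbf{(I)} $\norm{G^x_k-\nabla_x\cL(x_k,y_k)}\le E_k$.\\[2pt]
\textbf{(II)} $f_\mu(x_{k+1})-f_\mu(x_k)\le\fprod{G^x_k,x_{k+1}-x_k}+\delta_kE_k$.\\[2pt]
\textbf{(III)} $\cG_\cY(x_k,y_k)\le\frac2\sigma[e_k]_3+\mu D_\cY$.
\end{lemma}
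\begin{proof}
Fix $\bar x\in[x_k,x_{k+1}]$. Write $u^*(\bar x)=(\bar x,\bar\theta,\bar y,\bar w)$, $p=e_k$ and $N=H(p_1+p_2+p_3)$. By Lemma~\ref{lem:track} and the fourth row of Lemma~\ref{lem:one}, $\norm{w_{k+1}-\bar w}\le\eta N+p_4$. By \eqref{eq:grad},
\begin{align*}
G^x_k-\nabla_x\cL(\bar x,\bar y)={}&\big[\nabla_x\Phi(x_k,\theta_k,y_k)-\nabla_x\Phi(\bar x,\bar\theta,\bar y)\big]
-\big[\nabla^2_{\theta x}g(x_k,\theta_k)-\nabla^2_{\theta x}g(\bar x,\bar\theta)\big]\bar w\\
&-\nabla^2_{\theta x}g(x_k,\theta_k)(w_{k+1}-\bar w),
\end{align*}
and this has norm at most $N+L(\eta N+p_4)$. Let $\hat y=y^*_\mu(x_{k+1})$. By Lemma~\ref{lem:track}, both $\bar y$ and $\hat y$ lie within $p_3$ of $y_k$. So by \eqref{eq:H}, replacing $\bar y$ by $y_k$ or $\hat y$ costs at most $2Hp_3\le2N$. Thus
\begin{equation}\label{eq:both}
\norm{G^x_k-\nabla_x\cL(\bar x,y)}\le E_k\qquad\text{for all }\bar x\in[x_k,x_{k+1}]\text{ and }y\in\{y_k,\hat y\},
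\end{equation}
which contains (I).

The point $\hat y$ is optimal in the definition of $f_\mu(x_{k+1})$ and feasible in that of $f_\mu(x_k)$. By the mean value theorem, there is $\bar x\in[x_k,x_{k+1}]$ with
\[
f_\mu(x_{k+1})-f_\mu(x_k)\le\cL(x_{k+1},\hat y)-\cL(x_k,\hat y)=\fprod{\nabla_x\cL(\bar x,\hat y),x_{k+1}-x_k}.
\]
Now \eqref{eq:both} gives (II).

For (III), the map $S_{x_k}$ in \eqref{eq:S} is nonexpansive and fixes $y^*_\mu(x_k)$. Therefore
\[
\sigma\cG_\cY(x_k,y_k)\le\norm{y_k-S_{x_k}(y_k)}+\sigma\mu D_\cY\le2\norm{y_k-y^*_\mu(x_k)}+\sigma\mu D_\cY\le 2p_3+\sigma\mu D_\cY.\qedhere
\]
\end{proof}

\section{Convergence Results}
We treat i-BRPD:OPF in Subsection~\ref{sub:opf} and i-BRPD:FP in Subsection~\ref{sub:fp}. Both results use the constants
\[
B_0\triangleq c^\top Ra,\qquad B_1\triangleq2D_\cX B_0,\qquad B_2\triangleq2c^\top R^2b,\qquad B_3\triangleq\tfrac2\sigma[R^2b]_3,
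\]
which do not depend on $\gamma$, $\tau$ or $K$.

\subsection{Convergence Rate of i-BRPD:OPF}\label{sub:opf}
The case $\bar\mu=0$ of the next statement gives the main theorem of \cite{AH}; see Remark~\ref{rem:cmp}.

\begin{theorem}\label{thm:opf}
For every $K\ge1$, the iterates of i-BRPD:OPF satisfy
\begin{align}
\frac1K\sum_{k=0}^{K-1}\cG_\cX(x_k,y_k)&\le\frac{f(x_0)-f(x^*)}{\gamma K}+\frac{B_1}K+\gamma B_2D_\cX^2+\frac{\mu D_\cY^2}{2\gamma K},\label{eq:gx}\\
\frac1K\sum_{k=0}^{K-1}\cG_\cY(x_k,y_k)&\le\frac{2\norm{y_0-y^*_\mu(x_0)}}{\sigma(1-\rho_D)K}+\frac{2L^\Phi_{y\theta}\norm{\theta_0-\theta^*(x_0)}}{(1-\rho_D)(1-\beta)K}+B_3\bar\delta+\mu D_\cY,\label{eq:gy}
\end{align}
where $\bar\delta\le\gamma D_\cX$ and
\begin{equation}\label{eq:orders}
B_0,B_1=\cO\Big(\kappa_g^3+\frac{\kappa_g^2}\nu\Big),\quad
B_2=\cO\Big(\kappa_g^4+\frac{\kappa_g^3}\nu+\frac{\kappa_g^2}{\sigma\nu^2}\Big),\quad
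B_3=\cO\Big(\frac{\kappa_g^2}{\sigma\nu}+\frac{\kappa_g}{\sigma^2\nu^2}\Big).
\end{equation}
Furthermore, if $L^\Phi_{yy}=0$ and $\sigma=1/\mu$, then $\cG_\cY(x_k,y_k)\le\mu D_\cY$ for every $k$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:grad}-(I) with the definition of $s_k$, and then Lemma~\ref{lem:grad}-(II) with $\delta_k\le\gamma D_\cX$:
\[
\cG_\cX(x_k,y_k)\le\fprod{G^x_k,x_k-s_k}+D_\cX E_k\le\frac{f_\mu(x_k)-f_\mu(x_{k+1})}\gamma+2D_\cX\,c^\top e_k.
\]
Averaging over $k$ and using \eqref{eq:Delta} and \eqref{eq:avg} gives \eqref{eq:gx}. In the same way, Lemma~\ref{lem:grad}-(III) bounds the average dual gap by $\frac2{\sigma K}[Ra]_3+B_3\bar\delta+\mu D_\cY$.

It remains to evaluate the constants. By forward substitution, $q=Rp$ is given by
\begin{equation}\label{eq:R}
q_1=p_1,\quad q_2=\frac{p_2}{\alpha\mu_g},\quad
q_3=\frac{p_3}{\sigma\nu}+\frac{Lq_1+L^\Phi_{y\theta}q_2}\nu,\quad
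q_4=\frac{p_4}{\eta\mu_g}+\frac{H(q_1+q_2)+Lq_3}{\mu_g}.
\end{equation}
Since $a_1=0$, $\alpha\mu_g=1-\beta$ and $\sigma\nu=1-\rho_D$, the formula for $q_3$ gives \eqref{eq:gy}. Next, $H$ and $1/\mu_g$ are $\cO(\kappa_g)$. Thus, entrywise, $a=\cO(0,1,1,\kappa_g)$, $b=\cO(1,1,0,0)$ and $c=\cO(\kappa_g,\kappa_g,\kappa_g,1)$. Three applications of \eqref{eq:R} give
\begin{gather*}
Ra,\ Rb=\cO\Big(1,\ \kappa_g,\ \frac{\kappa_g}\nu,\ \kappa_g^3+\frac{\kappa_g^2}\nu\Big),\\
R^2b=\cO\Big(1,\ \kappa_g^2,\ \frac{\kappa_g^2}\nu+\frac{\kappa_g}{\sigma\nu^2},\ \kappa_g^4+\frac{\kappa_g^3}\nu+\frac{\kappa_g^2}{\sigma\nu^2}\Big),
\end{gather*}
and \eqref{eq:orders} follows. The last claim holds because $\cG_\cY\le D_\cY/\sigma$ by definition.
\end{proof}

\begin{corollary}\label{cor:opf}
Let $\epsilon\in(0,1]$, $\mu=\epsilon/(2+2D_\cY)$ and $\bar B\triangleq\kappa_g^4+\kappa_g^3/\nu+\kappa_g^2/(\sigma\nu^2)$. For a suitable $\gamma=\Theta(\epsilon/\bar B)$, i-BRPD:OPF generates an $\epsilon$-stationary iterate within $\cO(\kappa_g^2/\epsilon^4+\kappa_g^4/\epsilon^2)$ iterations. If $L^\Phi_{yy}=0$ and $\sigma=1/\mu$, then $\cO(\kappa_g^3/\epsilon^3+\kappa_g^4/\epsilon^2)$ iterations suffice.
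\end{corollary}
\begin{proof}
The constants $B_1,B_2,B_3$ and the coefficients of $1/K$ in \eqref{eq:gy} are all $\cO(\bar B)$. Adding \eqref{eq:gx} and \eqref{eq:gy} gives
\[
\min_{0\le k<K}\cG_\cZ(x_k,y_k)\le\frac\epsilon2+\cO\Big(\frac1{\gamma K}+\gamma\bar B+\frac{\bar B}K\Big).
\]
This is at most $\epsilon$ if $\gamma$ is a small multiple of $\epsilon/\bar B$ and $K$ is a large multiple of $\bar B/\epsilon^2$. In general, $\bar B=\cO(\kappa_g^4+\kappa_g^2/\epsilon^2)$, because $\kappa_g^3/\epsilon$ is the geometric mean of these two terms. If $\sigma=1/\mu$, then $\bar B=\cO(\kappa_g^4+\kappa_g^3/\epsilon)$.
\end{proof}

\begin{remark}\label{rem:cmp}
For $\bar\mu=0$, inequality \eqref{eq:gx} is the primal bound of \cite[Theorem 5.1]{AH}. The order of $B_2$ there is $\kappa_g^4+\kappa_g^4/\mu+\kappa_g^3/\mu^2$, and the orders of $B_1$ and $B_3$ agree with ours. Inequality \eqref{eq:gy} and the last claim of Theorem~\ref{thm:opf} give the two dual bounds there, with some nonnegative terms removed. Corollary~\ref{cor:opf} implies the complexities in \cite[Corollaries 5.2 and 5.3]{AH}.

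We read two points of that theorem as its proof requires. First, its statement asks only that $\alpha,\eta>0$, but its lemmas take $\alpha=2/(L_g+\mu_g)$, $\eta\le2/(L_g+\mu_g)$ and, in the linear case, $\sigma=1/\mu$. Condition \eqref{eq:steps} covers these choices. Second, its orders for $B_1$ and $B_2$ display some Lipschitz constants as factors, and we absorb them as fixed positive constants. Indeed, the constant $B_2$ defined in that proof still depends on $\mu$ when $L^\Phi_{y\theta}=0$.
\end{remark}

\subsection{Convergence Rate of i-BRPD:FP}\label{sub:fp}
For the projected method, the steps $\delta_k$ shrink near stationarity. The error they cause can therefore be absorbed into the descent term. Define
\[
M\triangleq\min\Big\{D_\cX/\tau,\ \sup_{k\ge0}\max\{\norm{G^x_k},\norm{\nabla_x\cL(x_k,y_k)}\}\Big\}.
\]

\begin{theorem}\label{thm:fp}
Suppose that $3\gamma\tau B_2\le1$. For every $K\ge1$, the iterates of i-BRPD:FP satisfy
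\[
\frac1K\sum_{k=0}^{K-1}\cG_\cX(x_k,y_k)^2\le V_K\triangleq\frac{2(f(x_0)-f(x^*))+\mu D_\cY^2}{\gamma\tau K}+\frac{6MB_0}K.
\]
Moreover, \eqref{eq:gy} holds with $\bar\delta\le\min\{\gamma D_\cX,\gamma\tau\sqrt{V_K}\}$.
\end{theorem}
\begin{proof}
Let $r_k=\norm{s_k-x_k}/\tau$ and $t_k=\max\{r_k,\cG_\cX(x_k,y_k)\}$, so that $\delta_k=\gamma\tau r_k\le\gamma\tau t_k$. Nonexpansiveness of $\cP_\cX$ gives $t_k\le M$ and, together with Lemma~\ref{lem:grad}-(I), $0\le t_k-r_k\le E_k$. Hence $t_k^2-r_k^2\le2t_kE_k$. The optimality condition of the projection gives $\fprod{G^x_k,s_k-x_k}\le-\tau r_k^2$. Thus, by Lemma~\ref{lem:grad}-(II),
\begin{equation}\label{eq:fp}
\frac{f_\mu(x_{k+1})-f_\mu(x_k)}{\gamma\tau}\le-r_k^2+r_kE_k\le-t_k^2+3t_kE_k.
\end{equation}
Let $Q=\sum_{k=0}^{K-1}t_k^2$. By the Cauchy--Schwarz inequality, $\sum_{k=j}^{K-1}t_k\delta_{k-j}\le\gamma\tau Q$ for each $j$. So \eqref{eq:ek} gives
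\[
\sum_{k=0}^{K-1}t_kE_k\le M\,c^\top Ra+\gamma\tau Q\,c^\top R^2b\le MB_0+\frac Q6.
\]
Summing \eqref{eq:fp} and using \eqref{eq:Delta}, we get $Q\le\Delta/(\gamma\tau)+3MB_0+Q/2$, that is, $Q\le KV_K$. This proves the primal bound and $\bar\delta\le\gamma\tau\sqrt{V_K}$. The proof of \eqref{eq:gy} did not use the rule for choosing $s_k$, so it applies here too.
\end{proof}

\begin{corollary}\label{cor:fp}
Let $\epsilon\in(0,1]$, $\tau>0$ and $\gamma=\min\{1,1/(3\tau B_2)\}$. With $\mu=\epsilon/(2+2D_\cY)$, i-BRPD:FP generates an $\epsilon$-stationary iterate within
\[
\cO\Big(\frac{\kappa_g^2}{\epsilon^4}+\frac{\kappa_g^2}{\tau\epsilon^3}+\frac{\kappa_g^4+\kappa_g^3/\tau}{\epsilon^2}\Big)
\]
iterations. If $\bar\mu>0$ is fixed and $\mu=0$, then $\cO\big((\kappa_g^4+\kappa_g^3/\tau)/\epsilon^2\big)$ iterations suffice.
\end{corollary}
\begin{proof}
By definition, $B_3\le B_2/(\sigma C)$, so $\gamma\tau B_3=\cO(1)$. Theorem~\ref{thm:fp} therefore gives
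\[
\min_{0\le k<K}\cG_\cZ(x_k,y_k)\le\mu D_\cY+\cO\Big(\sqrt{V_K}+\frac{\kappa_g}{\nu K}\Big).
\]
Since $1/(\gamma\tau)\le3B_2+1/\tau$ and $M\le D_\cX/\tau$, we have $KV_K=\cO(B_2+(1+B_0)/\tau)$. Both claims now follow from \eqref{eq:orders}.
\end{proof}

\begin{remark}
The primal bound in \cite[Theorem 5.4]{AH} contains an additional term proportional to $\gamma\tau$, which does not decay with $K$. Removing it is what improves the complexities $\cO(\epsilon^{-5})$ and $\cO(\epsilon^{-4})$ of \cite[Corollaries 5.5 and 5.6]{AH} to $\cO(\epsilon^{-4})$ and $\cO(\epsilon^{-2})$, for any $\tau$ independent of $\epsilon$. An upper bound on $\gamma\tau$ is also imposed in \cite{AH}, inside the proof. For $\mu\le1/\kappa_g$, it has the same order as ours.
\end{remark}

\section{Conclusions}
In this paper, we derived the convergence guarantees of both i-BRPD methods from one matrix inequality. The matrix $R=(I-A)^{-1}$ enters twice: $Rb$ bounds how fast the fixed point moves with $x$, and $R^2b$ bounds how far the iterates lag behind it. This proves the main theorem of \cite{AH} with a smaller dependence on $\kappa_g$. It also shows that the fully projected method has the same dependence on $\epsilon$ as the single-level method of \cite{AGP}.

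\appendix
\section{Auxiliary Lemma}
For completeness, we recall the textbook fact used in Lemma~\ref{lem:one}.

\begin{lemma}\label{lem:gd}
Let $h$ be a $\lambda$-strongly convex function on a Euclidean space with $\ell$-Lipschitz gradient, where $0<\lambda\le\ell$. If $0<t\le2/(\lambda+\ell)$, then $z\mapsto z-t\nabla h(z)$ is $(1-t\lambda)$-Lipschitz.
\end{lemma}
\begin{proof}
Let $p=z-z'$ and $q=\nabla h(z)-\nabla h(z')$. By \cite[Theorem 2.1.12]{Nes}, $(\lambda+\ell)\fprod{q,p}\ge\lambda\ell\norm p^2+\norm q^2$. Completing the square gives $\norm{q-\frac{\lambda+\ell}2p}\le\frac{\ell-\lambda}2\norm p$. Hence
\[
\norm{p-tq}\le\Big(1-t\,\frac{\lambda+\ell}2\Big)\norm p+t\,\frac{\ell-\lambda}2\norm p=(1-t\lambda)\norm p.\qedhere
\]
\end{proof}

\end{document}
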